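# Nested Linearized Methods with Optimal Complexity for Average Precision Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Average precision (AP) is a standard training objective for imbalanced data. Wu, Huang and Huang showed that an ϵ-stationary point of the squared-hinge AP objective can be found in $O(\epsilon^{-3})$ stochastic iterations, with a constant that depends on the data set. We determine when this rate can be beaten, and by how much. Suppose that there are $n$ examples, of which $m\le n/2$ are positive, and that one query returns the score of one example and its gradient. For every $\epsilon\le\sqrt m/n$, we prove that the optimal number of queries is $\Theta\big(n\,m^{-1/2}\epsilon^{-2}\big)$. No logarithm or data-dependent condition number is hidden in this bound. For larger ϵ, up to a constant, every method needs $\Omega(\epsilon^{-3})$ queries. The upper bound is attained by a new method, NLAP, which combines linearized scores with nested underestimates of the ranking functions. It covers every nonnegative smooth surrogate that is positive at zero, allows adaptive steps, and certifies its output. A low-memory version, NAP, is optimal when the class ratio is bounded. The lower bound holds for all randomized algorithms.**

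***Index Terms*—AUPRC, imbalanced classification, coupled compositional optimization, oracle complexity**

## I. Introduction

When positive examples are rare, the error rate says little about a classifier, and the area under the precision-recall curve (AUPRC) is often used instead [2]. Its usual estimator on a finite data set is the average precision [3],

$$\mathrm{AP}=\frac1m\sum_{i\ \text{positive}}\frac{\text{number of positives scored at least as high as }i}{\text{number of examples scored at least as high as }i}.$$

Replacing each comparison by a smooth surrogate gives an objective that can be trained with gradients. Qi et al. [4] found an ϵ-stationary point of it in $O(\epsilon^{-5})$ iterations, and Wang et al. [5] in $O(\epsilon^{-4})$. The ROAP and AROAP methods of Wu, Huang and Huang [1] take $O(\epsilon^{-3})$. At high accuracy, the best bound we know of is the $O(m\sqrt n\,\epsilon^{-2})$ bound of Jiang et al. [7], [8] for general coupled finite sums.

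Two difficulties keep these results from describing the true cost. First, the methods track a separate estimate for each positive example, although all the estimates depend on the same $n$ scores. Second, the denominators can be of order one rather than of order $n$. The smoothness parameters that the analyses treat as constants then grow polynomially with $n$.

This raises the question of how many model evaluations AP maximization requires, as a function of the accuracy, the data size and the imbalance. Our contributions are as follows.

- We propose NLAP, which finds an ϵ-stationary point with $O(n\,m^{-1/2}\epsilon^{-2})$ expected queries whenever $\epsilon\le\sqrt m/n$. This is exactly the range in which $n\,m^{-1/2}\epsilon^{-2}\le\epsilon^{-3}$. At a fixed class ratio, the bound is smaller than that of [7], [8] by a factor of order $n$, even if their hidden constants are ignored.
- We prove a matching lower bound for the squared hinge loss used in [1]. More generally, for the hinge raised to the power $1/\alpha\ge2$, the high-accuracy complexity is $\Theta(\sqrt n\,(n/m)^{\alpha}\epsilon^{-2})$.
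- We give a version, NAP, with $O(n+d\log n)$ memory in dimension $d$. For the squared hinge it uses $O(d+\log n)$ arithmetic operations per query. It attains the optimal rate when $n/m$ is bounded.

## II. Related Work

### A. AUPRC Optimization

SOAP [4] introduced the compositional form of the AP objective and the clipping of estimated denominators, both of which we use. MOAP and ADAP [5] added momentum, and ROAP and AROAP [1] added recursive variance reduction. These papers give no lower bound for the AP objective.

### B. Stochastic Compositional Optimization

AP maximization is a finite-sum coupled compositional problem in the sense of Wang and Yang [6]. The MSVR estimator [7] gives complexity $O(m\epsilon^{-3})$ for this class, and $O(m\sqrt n\,\epsilon^{-2})$ for finite inner sums. Its extension [8] reaches $O(\sqrt{mn}\,\epsilon^{-2})$ when the outer gradient is linear, a condition that fails for the ratio in AP. He and Kasiviswanathan [9] reduce the bias of the inner estimates by extrapolation. These general results do not exploit the fact that all $mn$ pair losses are functions of $n$ scores.

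### C. Variance-Reduction Methods

Our estimator draws on the recursion of SARAH [10] and SPIDER [11], the nested reference points of SNVRG [12], and multilevel Monte Carlo [13]. Linear models of component functions have served as control variates in [14], [15]. We add two ingredients for AP: downward shifts that bound the sampling error relative to the *current* denominator, and sampling by score cells.

### D. Lower Bounds

Our hard instance uses a chain of hidden stages, following Carmon et al. [16], with noise confined to the current stage, following Arjevani et al. [17]. Each component is only weakly biased toward the hidden direction. This is the dense weak hiding idea of Peng, Tang and Jia [18], who obtained the optimal $\sqrt n\,\epsilon^{-2}$ bound for individually smooth finite sums. Their functions are unbounded and cannot serve as scores, so we work on a torus. Periodic hard instances in two dimensions appear in [19].

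**TABLE I: Queries needed to find an ϵ-stationary point of the squared-hinge AP objective, for $\epsilon\le\sqrt m/n$**

| Method | Complexity | Constant independent of $m,n$ |
|---|---|---|
| SOAP [4] | $O(\epsilon^{-5})$ | No |
| MOAP, ADAP [5] | $O(\epsilon^{-4})$ | No |
| ROAP, AROAP [1] | $O(\epsilon^{-3})$ | No |
| MSVR-v3 [7], [8] | $O(m\sqrt n\,\epsilon^{-2})$ | No |
| NAP (Theorem 2) | $O(n^{3/2}m^{-1}\epsilon^{-2})$ | Yes |
| **NLAP (Theorem 1)** | $O(n\,m^{-1/2}\epsilon^{-2})$ | Yes |
| **Lower bound (Theorem 3)** | $\Omega(n\,m^{-1/2}\epsilon^{-2})$ | Yes |

## III. The Proposed Method

**Notation:** The examples $j=1,\dots,n$ have known labels $y_j\in\{0,1\}$. The index $i$ ranges over the $m\ge1$ positives, and $\kappa=n/m$. The score of example $j$ at $w\in\mathbb R^d$ is $h_j(w)$, and $z_{ij}=h_j-h_i$. For an array $X=(X_{ij})$ of scalars or vectors, put

$$\mathsf A(X)=\frac1m\sum_{i,j}X_{ij},\qquad \|X_i\|^2=\sum_j\|X_{ij}\|^2 .$$

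Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on the surrogate, including its parameters $\alpha,\beta$ below, and on the number $\gamma$ in (10).

### A. Preliminaries

Let $\psi$ be the surrogate. The choice in [1] is $\psi(z)=(s+z)_+^2$, where $s$ is the margin. With $e_j=(y_j,1)$, define

$$g_i(w)=(P_i(w),D_i(w))=\sum_{j=1}^n\psi(z_{ij}(w))\,e_j,\qquad \Phi(w)=-\frac1m\sum_i\frac{P_i(w)}{D_i(w)} .\tag{1}$$

This is objective (4) of [1], and it takes values in $[-1,0]$. For $u\in\mathbb R^2$ with $u_2>0$, let $\varphi_j(u)=(u_1/u_2-y_j)/u_2$. Then

$$\nabla\Phi(w)=\mathsf A(X(w)),\qquad X_{ij}=\omega_{ij}\nabla z_{ij},\qquad \omega_{ij}=\varphi_j(g_i)\,\psi'(z_{ij}).\tag{2}$$

A *query* $(j,w)$ returns $h_j(w)$ and $\nabla h_j(w)$, that is, one forward and one backward pass on one example. A pair loss and its gradient cost two queries. Hence an iteration of ROAP with constant batch sizes costs $O(1)$ queries. The exact gradient (2) costs $n$ queries.

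### B. Nested Linearized Optimization of AP: NLAP

The parameters are a step length $\delta$ and integers $K\ge0$ and $q,S\ge1$. Put

$$\delta_k=2^k\delta,\qquad \rho=q\delta_K,\qquad b_k=4^k(K-k+1)^4 .$$

There are $S$ epochs of $q2^K$ steps. Within an epoch we write the iterates as $w_0,w_1,\dots$. They stay within distance $\rho$ of the *anchor* $w_0$, where all examples are queried.

*Cells.* Let $s_0=\min\{1,\sqrt{\psi(0)}/2\}$ and $\rho_0=s_0/4$. Divide $[0,1]$ into $\lceil2/s_0\rceil$ equal cells, and assign each positive to the cell of its anchor score. Let $B$ be the number of occupied cells, and let $c_i$ be the number of positives in the cell of $i$. Thus $\sum_i1/c_i=B\lesssim1$. Set

$$p_i=\frac1{Bc_i},\qquad \Omega_i=\{u\in\mathbb R^2:0\le u_1\le u_2,\ u_2\ge s_0^2c_i\},\tag{3}$$

and let $\Pi_i$ be the Euclidean projection onto $\Omega_i$.

*Levels.* Level $k\in\{0,\dots,K\}$ is refreshed whenever $2^k$ divides $t$. At time $t$, its latest refresh was at $t_k=2^k\lfloor t/2^k\rfloor$. The lower levels use true scores, and the top level uses linearized scores:

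$$h_j^k=h_j(w_{t_k})\quad(k<K),\qquad h_j^K=h_j(w_0)+\langle\nabla h_j(w_0),w_{t_K}-w_0\rangle .$$

Define

$$z^k_{ij}=h^k_j-h^k_i,\qquad \ell^k_{ij}=\Big(\sqrt{\psi(z^k_{ij})}-3\delta_k\Big)_+^2 .\tag{4}$$

The shift makes $\ell_{ij}^k$ an underestimate of the true pair loss until the next refresh.

A refresh of level $k<K$ first draws a batch $\mathcal J_k$ of $b_k$ uniform indices. It then draws a batch $\mathcal B_k$ of $b_k$ pairs, where $(i,j)$ has probability $p_i/n$. All draws are independent. The estimates are

$$U_i^K=\sum_j\ell^K_{ij}e_j,\qquad U_i^k=U_i^{k+1}+\frac n{b_k}\sum_{j\in\mathcal J_k}(\ell^k_{ij}-\ell^{k+1}_{ij})e_j\quad(k<K),\tag{5}$$

$$\omega^k_{ij}=\varphi_j(\Pi_iU_i^k)\,\psi'(z^k_{ij}),\qquad X^k_{ij}=\omega^k_{ij}\nabla z_{ij}(w_{t_k})\quad(k\le K),\tag{6}$$

$$F^k=F^{k+1}+\frac1{b_k}\sum_{(i,j)\in\mathcal B_k}\frac n{mp_i}\big(X^k_{ij}-X^{k+1}_{ij}\big)\quad(k<K).\tag{7}$$

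The arrays $X^k$, and the vectors $U_i^k$ for $k<K$, are evaluated only at sampled indices. The scores of $\mathcal J_k$ are stored and shared by all positives.

*Top level.* The vector $\lambda=\frac1m\sum_{i,j}\omega^K_{ij}(\mathbf 1_j-\mathbf 1_i)\in\mathbb R^n$, where $\mathbf 1_j$ is a coordinate vector, can be computed without new queries. It satisfies $\mathsf A(X^K)=\sum_j\lambda_j\nabla h_j(w_{t_K})$. We estimate this sum by

$$F^K=\sum_j\lambda_j\nabla h_j(w_0)+V,\tag{8}$$

where $V=0$ at $t=0$. At a later top refresh $t$, let $\lambda^-$ be the previous value of $\lambda$, and put

$$Y_j=\lambda_j\big(\nabla h_j(w_t)-\nabla h_j(w_0)\big)-\lambda_j^-\big(\nabla h_j(w_{t-2^K})-\nabla h_j(w_0)\big),$$

$$\pi_j=\delta_K|\lambda_j|+\rho|\lambda_j-\lambda_j^-|,\qquad \varpi_j=\min\Big\{1,\frac{q\|\pi\|_1\pi_j}{(\kappa\delta)^2}\Big\}.$$

Select each $j$ independently with probability $\varpi_j$, and update

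$$V\leftarrow V+\sum_{j\ \text{selected}}Y_j/\varpi_j .\tag{9}$$

**Algorithm 1: NLAP**

1. **Input:** a starting point, ϵ, and parameters $\delta,K,q,S$.
2. For each of $S$ epochs:
   - Call the current point $w_0$, query all examples there, and form (3).
   - For $t=0,\dots,q2^K-1$:
     - If $2^K\mid t$, refresh the top level by (4)–(6), (8) and (9).
     - For $k=K-1,\dots,0$, if $2^k\mid t$, refresh level $k$ by (4)–(7).
     - Set $F_t=F^0$ and $w_{t+1}=w_t-\delta v_t$, where $v_t=F_t/\|F_t\|$, or $v_t=0$ if $F_t=0$.
3. Choose $\hat w$ uniformly among the points at which a step was taken, and compute $\nabla\Phi(\hat w)$.
4. **Output** $\hat w$ if $\|\nabla\Phi(\hat w)\|\le\epsilon$. Otherwise repeat with fresh randomness.

### C. Adaptive Steps and a Low-Memory Method: NAP

The analysis uses only the following properties of the direction, for a fixed $\gamma\in(0,1]$:

$$\|v_t\|\le1,\qquad\langle v_t,F_t\rangle\ge\gamma\|F_t\| .\tag{10}$$

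We may therefore take $v_t=Q_tF_t/\|Q_tF_t\|$, where $Q_t$ is any diagonal matrix computed from the history with entries in $[c_l,c_u]\subset(0,\infty)$. Then $\gamma=c_l/c_u$. This covers the bounded Adam-style and AdaGrad-style scalings of AROAP [1].

NAP is Algorithm 1 with $q=1$. In that case $h_j^K=h_j(w_0)$ and $V=0$, so the anchor gradients need not be stored.

### D. Convergence Analysis

**Assumption 1:** Each $h_j:\mathbb R^d\to[0,1]$ has a $1$-Lipschitz gradient.

**Assumption 2:** The surrogate $\psi:\mathbb R\to[0,\infty)$ has a $2$-Lipschitz derivative, and $\psi(0)>0$. The numbers $\alpha\in[0,\frac12]$ and $\beta$ satisfy $|\psi'|\le\beta\psi^{1-\alpha}$ on $[-1,1]$.

**Remark 1:** The Lipschitz constants are normalizations. For $L$-smooth scores, rescaling $w$ replaces ϵ by $\epsilon/\sqrt L$ in all results. Multiplying $\psi$ by a constant leaves $\Phi$ unchanged. The last condition always holds with $\alpha=\frac12$ and $\beta=2$, by (14) below.

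Bounded smooth scores and surrogates are the setting of [1, Remark 1], and they imply the assumptions made there on pair losses. Our upper bounds do use this score structure.

**Lemma 1:** Suppose Assumptions 1 and 2 hold, and let $\|w-w_0\|\le\rho_0$.

(i) We have $g_i(w)\in\Omega_i$ for every $i$, and $\frac1m\sum_{i,j}|\omega_{ij}(w)|\lesssim\kappa^\alpha$.

(ii) Fix $i$ and $u\in\mathbb R^2$. Suppose $\|w'-w\|\le\Delta$ and $|\hat z_j-z_{ij}(w)|\le\Delta$ for all $j$. Put $\hat\omega_{ij}=\varphi_j(\Pi_iu)\psi'(\hat z_j)$ and $\hat X_{ij}=\hat\omega_{ij}\nabla z_{ij}(w')$. Then

$$\|\hat\omega_i-\omega_i(w)\|+\|\hat X_i-X_i(w)\|\lesssim\frac1{c_i}\Big(\sqrt n\,\Delta+\frac{\|u-g_i(w)\|}{\sqrt{D_i(w)}}\Big).$$

(iii) The gradient $\nabla\Phi$ is $O(\kappa)$-Lipschitz on $\mathbb R^d$.

**Lemma 2:** Suppose Assumptions 1 and 2 hold, $\rho\le\rho_0$, and $\rho^2\le\delta_K$. Then $\mathbb E\|F_t-\nabla\Phi(w_t)\|^2\lesssim(\kappa\delta)^2$ at every step. The expected number of queries in an epoch is

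$$O\Big(n+\frac{\rho^2(\kappa^\alpha+\kappa\rho)^2}{(\kappa\delta)^2}+\mathbf 1_{\{K\ge1\}}\frac{\rho\,\delta_K}{\delta^2}\Big).\tag{11}$$

In both theorems below, $0<\epsilon\le1$, the directions satisfy (10), $S=\lceil4/(\gamma\epsilon\rho)\rceil$, and $\delta=c\epsilon/\kappa$ for a sufficiently small constant $c\le\rho_0$.

**Theorem 1:** Suppose Assumptions 1 and 2 hold. Put

$$R=\min\big\{\rho_0,\ \sqrt n\,\kappa^{1-\alpha}\delta,\ (n\delta^2)^{1/3}\big\}.$$

Let $K\ge0$ be the least integer with $\delta_K\ge R^2$, and let $q=\lfloor R/\delta_K\rfloor$. With probability one, NLAP returns a point with $\|\nabla\Phi(\hat w)\|\le\epsilon$. In expectation it uses $O(\kappa\epsilon^{-2})$ iterations and

$$O\Big(\frac{\sqrt n\,\kappa^\alpha}{\epsilon^2}+\frac{(n\kappa)^{2/3}}{\epsilon^{5/3}}+\frac n\epsilon\Big)\tag{12}$$

queries. In particular, $O(n\,m^{-1/2}\epsilon^{-2})$ expected queries suffice whenever $\epsilon\le\sqrt m/n$.

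**Theorem 2:** Suppose Assumptions 1 and 2 hold. Let $q=1$, and let $K$ be the largest integer with $\delta_K\le\min\{\rho_0,\sqrt n\,\delta\}$. With probability one, NAP returns a point with $\|\nabla\Phi(\hat w)\|\le\epsilon$. It uses $O(\sqrt n\,\kappa\epsilon^{-2}+n\epsilon^{-1})$ expected queries and $O(n+d\log n)$ memory. For the squared hinge, it needs $O(d+\log n)$ amortized arithmetic operations per query.

**Remark 2:** The constants of [7], [8] are bounded when $D_i(w)\ge c'n$ for all $i,w$ and a constant $c'>0$. We improve on that case too. Use $p_i=1/m$ and the floor $u_2\ge c'n$ in (3). Lemma 1(ii) then holds everywhere with $n$ in place of $c_i$, and (16) holds with $1$ in place of $\kappa$. For $q=1$ no restriction on $\rho$ is needed. Taking $\delta=c\epsilon$ and $\rho\asymp\sqrt n\,\delta$ in the proof of Theorem 2 gives $O(n+\sqrt n\,\epsilon^{-2})$ queries. The leading term is a factor $m$ below that of [7], [8].

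## IV. Optimality

Let $\mathcal Q(m,n,\epsilon)$ be the infimum of the worst-case expected number of queries over randomized algorithms that guarantee $\mathbb E\|\nabla\Phi(\hat w)\|\le\epsilon$. The worst case is over all dimensions and all scores satisfying Assumption 1. Query points, computation and memory are unrestricted.

Fix $s\in(0,1]$ and $\alpha\in(0,\frac12]$. Consider the surrogate $\psi(z)=(s+z)_+^{1/\alpha}$ for $z\le1$, continued along its tangent for $z>1$. After multiplication by a constant, it satisfies Assumption 2 with this $\alpha$. The value $\alpha=\frac12$ gives the objective of [1].

**Theorem 3:** For this surrogate there are constants $n_0,\epsilon_0>0$ such that, for $n\ge n_0$, $1\le m\le n/2$ and $\epsilon\le\epsilon_0$,

$$\mathcal Q(m,n,\epsilon)=\Omega\Big(\min\Big\{\frac{\sqrt n\,\kappa^\alpha}{\epsilon^2},\ \frac{\kappa^{3\alpha/2}}{\epsilon^3}\Big\}\Big).\tag{13}$$

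If $\epsilon\le n^{-1/2}\kappa^{3\alpha-2}$, the first term dominates (12) and attains the minimum in (13). This gives the following characterization.

**Corollary 1:** Under the conditions of Theorem 3, $\mathcal Q(m,n,\epsilon)=\Theta(\sqrt n\,\kappa^\alpha\epsilon^{-2})$ for all $\epsilon\le n^{-1/2}\kappa^{3\alpha-2}$. For the squared hinge,

$$\mathcal Q(m,n,\epsilon)=\Theta\Big(\frac n{\sqrt m\,\epsilon^2}\Big)\quad\text{if }\epsilon\le\frac{\sqrt m}n,\qquad \mathcal Q(m,n,\epsilon)=\Omega(\epsilon^{-3})\quad\text{otherwise}.$$

## V. Conclusion

For the squared-hinge AP objective, $o(\epsilon^{-3})$ queries suffice exactly when $\epsilon=o(\sqrt m/n)$. Throughout that range the optimal complexity is $\Theta(n\,m^{-1/2}\epsilon^{-2})$, and NLAP attains it.

Theorem 1 counts model evaluations. NLAP also stores the $n\times d$ anchor Jacobian and multiplies by it at each top refresh. NAP avoids this overhead at the price of a factor $\sqrt{n/m}$ in queries. We have not determined whether that price is necessary, nor the exact complexity for $\epsilon>\sqrt m/n$.

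## Appendix

We use two elementary facts. First, if $f\ge0$ has an $L$-Lipschitz gradient on a Euclidean space, then evaluating $f$ after one gradient step of size $1/L$ gives

$$\|\nabla f\|^2\le2Lf .\tag{14}$$

Applied to $h_j$ and $1-h_j$, this gives $\|\nabla h_j\|\le1$. Hence $z_{ij}$ and $\nabla z_{ij}$ are $2$-Lipschitz. Applied to $\psi$, it gives $(\psi')^2\le4\psi$, so $\sqrt\psi$ is $1$-Lipschitz.

Second, define $\|X\|_*^2=\frac n{m^2}\sum_i\|X_i\|^2/p_i$. If $(i,j)$ has probability $p_i/n$, then $\frac n{mp_i}X_{ij}$ has mean $\mathsf A(X)$ and second moment $\|X\|_*^2$. In particular,

$$\|\mathsf A(X)\|\le\frac1m\sum_{i,j}\|X_{ij}\|\le\|X\|_* .\tag{15}$$

Since $\sum_i1/(p_ic_i^2)=B^2\lesssim1$, any array, random or not, satisfies

$$\mathbb E\|X_i\|^2\lesssim\frac{n\Delta^2}{c_i^2}\ \text{ for all }i\quad\Longrightarrow\quad\mathbb E\|X\|_*^2\lesssim\kappa^2\Delta^2 .\tag{16}$$

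Here and in the proof of Lemma 2, expectations are conditional on the history up to the anchor.

### A. Proof of Lemma 1

(i) On $[-s_0,s_0]$ we have $\sqrt\psi\ge\sqrt{\psi(0)}-s_0\ge s_0$. If $j$ is a positive in the cell of $i$, then $|z_{ij}(w)|\le s_0/2+2\rho_0=s_0$. Therefore $D_i(w)\ge s_0^2c_i$, and $g_i(w)\in\Omega_i$.

On $\Omega_i$ we have $|\varphi_j(u)|\le1/u_2$. By Hölder's inequality,

$$\sum_j|\omega_{ij}|\le\frac\beta{D_i}\sum_j\psi(z_{ij})^{1-\alpha}\le\beta\Big(\frac n{D_i}\Big)^\alpha\lesssim\Big(\frac n{c_i}\Big)^\alpha .$$

Jensen's inequality gives $\frac1m\sum_ic_i^{-\alpha}\le(B/m)^\alpha$, which proves (i).

(ii) For $a,a'\in\Omega_i$,

$$\Big|\frac{a_1}{a_2}-\frac{a_1'}{a_2'}\Big|=\frac{|(a_1-a_1')+(a_1'/a_2')(a_2'-a_2)|}{a_2}\le\frac{\sqrt2\,\|a-a'\|}{a_2}.$$

Also $|1/a_2-1/a_2'|\le\|a-a'\|/(a_2a_2')$. Together these give

$$|\varphi_j(a)-\varphi_j(a')|\le\frac{3\|a-a'\|}{a_2a_2'} .$$

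Evaluate all true quantities at $w$, and write

$$\hat\omega_{ij}-\omega_{ij}=\varphi_j(\Pi_iu)\big(\psi'(\hat z_j)-\psi'(z_{ij})\big)+\big(\varphi_j(\Pi_iu)-\varphi_j(g_i)\big)\psi'(z_{ij}).$$

We have $\|\Pi_iu-g_i\|\le\|u-g_i\|$ and $\sum_j\psi'(z_{ij})^2\le4D_i$. Hence

$$\|\hat\omega_i-\omega_i\|\le\frac1{s_0^2c_i}\Big(2\sqrt n\,\Delta+\frac{6\|u-g_i\|}{\sqrt{D_i}}\Big).$$

Finally, $\|\hat X_i-X_i\|\le2\|\hat\omega_i-\omega_i\|+2\Delta\|\omega_i\|$. Since $\psi'$ is bounded on $[-1,1]$, we have $\|\omega_i\|\lesssim\sqrt n/c_i$. This proves (ii).

(iii) Let $\Delta=\|w-w'\|\le\rho_0$, and form the cells with anchor $w$. Fix $i$. Both points are within $\rho_0$ of the anchor, so for this row we may assume $D_i(w)\ge D_i(w')$. Since $\sqrt{\psi(z_{ij})}$ is $2$-Lipschitz, Cauchy–Schwarz gives

$$\|g_i(w')-g_i(w)\|\lesssim\Delta\sqrt{nD_i(w)} .$$

Apply (ii) with $u=g_i(w')$, $\hat z_j=z_{ij}(w')$ and $2\Delta$ in place of $\Delta$. It gives $\|X_i(w')-X_i(w)\|\lesssim\sqrt n\,\Delta/c_i$. By (15) and (16), $\|\nabla\Phi(w')-\nabla\Phi(w)\|\lesssim\kappa\Delta$. Subdividing a segment extends the bound to all pairs of points. ∎

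### B. Proof of Lemma 2

Fix a time $t$. We have $\|w_t-w_{t_k}\|\le\delta_k$. Linearization changes each score by at most $\rho^2/2\le\delta_K/2$. Thus, for all $k\le K$,

$$|z^k_{ij}-z_{ij}(w_t)|\le3\delta_k .\tag{17}$$

With $r_{ij}=\sqrt{\psi(z_{ij}(w_t))}$, it follows that on every sample path

$$r_{ij}-6\delta_k\le\sqrt{\ell^k_{ij}}\le r_{ij}.\tag{18}$$

*Step 1: the ranking functions.* Fix $i$, and let $G_i^k=\sum_j\ell^k_{ij}e_j$. By (18),

$$\|G_i^k-g_i(w_t)\|\le12\sqrt2\,\delta_k\sum_jr_{ij}\lesssim\delta_k\sqrt{nD_i(w_t)} .\tag{19}$$

By (5), $U_i^k-G_i^k=\sum_{l=k}^{K-1}\xi_l$, where

$$\xi_l=\frac n{b_l}\sum_{j\in\mathcal J_l}(\ell^l_{ij}-\ell^{l+1}_{ij})e_j-(G_i^l-G_i^{l+1}).$$

Put $W_l=\sum_j\max\{\ell^l_{ij},\ell^{l+1}_{ij}\}$. This number is determined before $\mathcal J_l$ is drawn. By (18),

$$|\ell^l_{ij}-\ell^{l+1}_{ij}|^2\le(24\delta_l)^2\max\{\ell^l_{ij},\ell^{l+1}_{ij}\}.$$

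The conditional second moment of $\xi_l$, given the history before that draw, is therefore $O(n\delta_l^2W_l/b_l)$.

The point $w_t$ may depend on $\mathcal J_l$. However, (18) gives $D_i(w_t)\ge W_l$ on every path, and $\xi_l=0$ when $W_l=0$. Consequently,

$$\mathbb E\frac{\|\xi_l\|^2}{D_i(w_t)}\le\mathbb E\Big[\mathbf 1_{\{W_l>0\}}\frac{\|\xi_l\|^2}{W_l}\Big]\lesssim\frac{n\delta_l^2}{b_l}=\frac{n\delta^2}{(K-l+1)^4}.$$

Minkowski's inequality and (19) now give

$$\mathbb E\frac{\|U_i^k-g_i(w_t)\|^2}{D_i(w_t)}\lesssim n\delta_k^2 .$$

By Lemma 1(ii), (17) and (16),

$$\mathbb E\|\omega^k-\omega(w_t)\|_*^2+\mathbb E\|X^k-X(w_t)\|_*^2\lesssim\kappa^2\delta_k^2 .\tag{20}$$

For $k=K$ we have $U_i^K=G_i^K$, so (20) holds on every path without expectations.

*Step 2: the top level.* Let $t>0$ be a top refresh. Inequality (17) holds at $w_t$ for both the old and the new top-level scores. By the pathwise argument above, both the old and the new array $\omega^K$ are within $O(\kappa\delta_K)$ of $\omega(w_t)$ in $\|\cdot\|_*$. Then (15) and Lemma 1(i) give

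$$\|\lambda-\lambda^-\|_1\lesssim\kappa\delta_K,\qquad\|\lambda\|_1\lesssim\kappa^\alpha+\kappa\delta_K .$$

Since $\delta_K\le\rho$, we obtain

$$\|\pi\|_1\lesssim\delta_K(\kappa^\alpha+\kappa\rho).\tag{21}$$

We can rewrite

$$Y_j=\lambda_j\big(\nabla h_j(w_t)-\nabla h_j(w_{t-2^K})\big)+(\lambda_j-\lambda_j^-)\big(\nabla h_j(w_{t-2^K})-\nabla h_j(w_0)\big),$$

so $\|Y_j\|\le\pi_j$. The increment in (9) has conditional mean $\sum_jY_j$. Its conditional variance is at most

$$\sum_{j:\,0<\varpi_j<1}\frac{\pi_j^2}{\varpi_j}\le\frac{(\kappa\delta)^2}q .$$

The means telescope to $\sum_j\lambda_j(\nabla h_j(w_{t_K})-\nabla h_j(w_0))$. The errors are martingale differences, and there are fewer than $q$ of them. Hence, at every time,

$$\mathbb E\|F^K-\mathsf A(X^K)\|^2\le(\kappa\delta)^2 .\tag{22}$$

*Step 3: the gradient estimate.* Let $E_k=F^k-F^{k+1}-\mathsf A(X^k-X^{k+1})$ for $k<K$. Both arrays are determined before $\mathcal B_k$ is drawn. By (20),

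$$\mathbb E\|E_k\|^2\le\frac{\mathbb E\|X^k-X^{k+1}\|_*^2}{b_k}\lesssim\frac{(\kappa\delta)^2}{(K-k+1)^4}.$$

Moreover,

$$F_t-\nabla\Phi(w_t)=\big(F^K-\mathsf A(X^K)\big)+\sum_{k<K}E_k+\mathsf A\big(X^0-X(w_t)\big).$$

The error bound follows from Minkowski's inequality, (22), (15), and (20) with $k=0$.

*Step 4: the cost.* The anchor costs $O(n)$ queries. Each later top refresh costs at most $2q\|\pi\|_1^2/(\kappa\delta)^2$ queries in expectation. By (21) and $q\delta_K=\rho$, these refreshes contribute the second term of (11).

A refresh of level $k<K$ needs at most two queries for each index in $\mathcal J_k$. For a pair $(i,j)\in\mathcal B_k$, it suffices to query $i$ at $w_{t_k},\dots,w_{t_K}$ and $j$ at $w_{t_k},w_{t_{k+1}}$. All other scores in (5) are stored or linearized. The total over an epoch is at most

$$\sum_{k<K}q2^{K-k}(K-k+5)b_k=q4^K\sum_{l=1}^K\frac{(l+5)(l+1)^4}{2^l}\lesssim\mathbf 1_{\{K\ge1\}}\frac{\rho\,\delta_K}{\delta^2}.\qquad∎$$

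### C. Proof of Theorem 1

We have $\delta\le R\le\frac14$. If $K\ge1$, then $\delta_K<2R^2\le R$. In all cases, therefore, $q\ge1$, $R/2\le\rho\le R$ and $\rho^2\le\delta_K$. So Lemma 2 applies.

By (10) and Lemma 1(iii),

$$\Phi(w_{t+1})\le\Phi(w_t)-\gamma\delta\|\nabla\Phi(w_t)\|+2\delta\|F_t-\nabla\Phi(w_t)\|+O(\kappa\delta^2).$$

Sum over the $S\rho/\delta$ steps of one run, and use $-1\le\Phi\le0$ and Lemma 2. The candidate $\hat w$ satisfies

$$\gamma\,\mathbb E\|\nabla\Phi(\hat w)\|\le\frac1{S\rho}+C_1\kappa\delta$$

for a constant $C_1$. With $c\le\gamma/(4C_1)$, this gives $\mathbb E\|\nabla\Phi(\hat w)\|\le\epsilon/2$. By Markov's inequality, a run passes the final test with probability at least $\frac12$. The algorithm thus stops almost surely, and its expected cost is at most twice that of one run.

The definition of $R$ gives

$$\frac{\rho^2\kappa^{2\alpha}}{(\kappa\delta)^2}\le n,\qquad\frac{\rho^4}{\delta^2}\le n,\qquad\mathbf 1_{\{K\ge1\}}\frac{\rho\,\delta_K}{\delta^2}\le\frac{2R^3}{\delta^2}\le2n .$$

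So each epoch costs $O(n)$ expected queries, and a run costs $O(nS)=O(n/(\epsilon R))$. Substituting $R$ and $\delta$ yields (12). The number of steps in a run is $S\rho/\delta=O(\kappa\epsilon^{-2})$.

For the last assertion, take $\alpha=\frac12$. The first term of (12) is then $n\,m^{-1/2}\epsilon^{-2}$, and it dominates when $\epsilon\le(n\kappa)^{-1/2}=\sqrt m/n$. ∎

### D. Proof of Theorem 2

Here $\rho=\delta_K\le\rho_0$, so Lemma 2 and the descent argument above apply. Update (9) is never performed. An epoch therefore costs $O(n+4^K)=O(n)$ queries. Since $\rho\ge\frac12\min\{\rho_0,\sqrt n\,\delta\}$, the total $O(n/(\epsilon\rho))$ is as claimed.

At the anchor, one pass obtains the scores, and a second pass accumulates (8). The stored batches have total size $\sum_{k<K}b_k\lesssim4^K\le n$. Only $O(K+1)=O(\log n)$ vectors in $\mathbb R^d$ are kept, since the index of $\hat w$ can be drawn in advance. This proves the memory bound.

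For the squared hinge, $\ell^k_{ij}=(s+h_j^k-h_i^k-3\delta_k)_+^2$. Sort each stored list of scores. For each label, keep prefix sums of the powers $0$, $1$ and $2$ of the scores. Each sum in (5) is then evaluated by $O(1)$ binary searches.

Likewise, $\omega^K_{ij}$ has the form $(a_i-a_i'y_j)(s+h_j^K-h_i^K)_+$. Weighted prefix sums give all its row and column sums, and hence $\lambda$, in $O(n\log n)$ operations. The remaining work is $O(d)$ per query. ∎

### E. Proof of Theorem 3

We build $N$ bounded functions whose average is hard to make stationary, and then turn them into scores. Symbols introduced in this subsection are local to it.

*Step 1: construction.* Let $\nu=1/100$. Let $M=c_0\sqrt N$, where the absolute constant $c_0\le1$ is fixed in Step 3, and let $T\ge M$ be an integer. Assume that $N$ is large enough that

$$k_0=\lfloor\nu^2M^2/8\rfloor\ge1 .$$

The variable $v=(v_{tk})$ has $T$ blocks of dimension $p$. We choose $p$ last, and as large as needed.

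Draw independent uniform angles $\theta_{tk}$. Given these, draw independent angles $\vartheta_{tkj}$ for $j\le N$, with density $1+\frac2M\cos(\vartheta-\theta_{tk})$ relative to the uniform law. Then $\mathbb E[Me^{\mathrm i\vartheta_{tkj}}\mid\theta]=e^{\mathrm i\theta_{tk}}$. With $\phi_{tk}=\sqrt p\,v_{tk}-\theta_{tk}$, put

$$x_t=\frac1p\sum_k\cos\phi_{tk},\qquad\mu_t=\frac1p\sum_k\cos^2\phi_{tk},\qquad x_{tj}=\frac Mp\sum_k\cos(\sqrt p\,v_{tk}-\vartheta_{tkj}).$$

The values, gradient norms and Hessian operator norms of $x_t$ and $\mu_t$ are at most $2$. Those of $x_{tj}$ are at most $M$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'\le2$. Fix a smooth function $a$ with $|a|\le3\nu$ and $a(x)=x$ for $|x|\le2\nu$. Let

$$\zeta(x)=\sigma(|x|/\nu-1),\qquad b(x)=3\nu\,\mathrm{sign}(x)\,\zeta(x).$$

Both are smooth, and $b'=3\nu|\zeta'|$. Define $\Gamma_0=1$ and, for $1\le t\le T$,

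$$\Gamma_t=1-\big(1-\zeta(x_t)\big)\big(1-\sigma(4\mu_t-\tfrac52)\big),\qquad S_t=\sum_{l=t}^T\Gamma_l,\qquad\chi_t=\Gamma_{t-1}\big(1-\sigma(S_t)\big).$$

Finally, let

$$H=\sum_{t=1}^T\big[\Gamma_{t-1}a(x_t)+b(x_t)\big],\qquad H_j=H+\sum_{t=1}^T\chi_t\,(x_{tj}-x_t),\qquad\bar H=\frac1N\sum_jH_j .$$

*Step 2: derivative bounds.* Suppose that functions $f_t$ have values and gradients bounded by $\tau$. We claim that $J=\sum_t\chi_tf_t$ has value and gradient $O(\tau)$. If their Hessians are also bounded by $\tau$, we claim that $\|\nabla^2J\|\lesssim\tau$.

For $l\ge1$, the function $\Gamma_l\in[0,1]$ depends only on block $l$ and has a bounded Hessian. By (14), $\|\nabla\Gamma_l\|^2\lesssim\Gamma_l$. Since the blocks are orthogonal, $\|\nabla S_t\|^2\lesssim S_t$ and $\|\nabla^2S_t\|\lesssim1$.

Write $J=\sum_t\Gamma_{t-1}\tilde f_t$, where $\tilde f_t=(1-\sigma(S_t))f_t$. At a given point, let $I=\{t:S_t<1\}$. For $t\notin I$, the function $\tilde f_t$ and its first two derivatives vanish at that point. For $t\in I$, they are $O(\tau)$ up to the order assumed for $f_t$. Considering the least element of $I$ shows that $\sum_{t\in I}\Gamma_{t-1}\le2$.

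Let $\xi$ be a unit vector with blocks $\xi_t$, and put $\xi_0=0$. By the product rule, $J$ and its directional derivatives along $\xi$, up to the assumed order, are bounded by a constant times

$$\tau\sum_{t\in I}\Big(\Gamma_{t-1}+\sqrt{\Gamma_{t-1}}\,\|\xi_{t-1}\|+\|\xi_{t-1}\|^2\Big)\lesssim\tau .$$

This proves both claims.

Each summand of $H$ has bounded value and Hessian, and involves at most two consecutive blocks. Hence $|H|\lesssim T$ and $\|\nabla^2H\|\lesssim1$. Since $T\ge M$, for every realization of the angles we obtain

$$|H_j|\le C_2T,\qquad\|\nabla^2H_j\|\le C_2M,\tag{23}$$

where $C_2$ is an absolute constant.

*Step 3: the gradient is large when $\Gamma_T=0$.* Let $t$ be the least index with $\Gamma_t<1$. Then $\Gamma_{t-1}=1$, $|x_t|<2\nu$ and $\mu_t<\frac78$. Let $\partial$ denote differentiation along the vector supported in block $t$ with entries $-\sin(\phi_{tk})/\sqrt p$. This vector has norm at most one. We have

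$$\partial x_t=1-\mu_t,\qquad|\partial\mu_t|\le2(1-\mu_t),\qquad|\partial\Gamma_t|\le\big(|\zeta'(x_t)|+16\big)(1-\mu_t).$$

Block $t$ enters $H$ through $\Gamma_{t-1}a(x_t)+b(x_t)$ and, if $t<T$, through $\Gamma_ta(x_{t+1})$. Therefore

$$\partial H\ge(1-\mu_t)\big[1+3\nu|\zeta'(x_t)|-3\nu(|\zeta'(x_t)|+16)\big]\ge\frac1{16}.$$

To compare $\bar H$ with $H$, let $Z_{tk}=\frac MN\sum_je^{\mathrm i\vartheta_{tkj}}-e^{\mathrm i\theta_{tk}}$. These variables are independent and identically distributed, with $\mathbb E|Z_{tk}|^2\le M^2/N=c_0^2$. By the law of large numbers, with probability tending to one as $p\to\infty$,

$$\frac1p\sum_k|Z_{tk}|^2\le4c_0^2\quad\text{for all }t\le T.\tag{24}$$

On this event, each function

$$\frac1N\sum_jx_{tj}-x_t=\frac1p\sum_k\mathrm{Re}\big(Z_{tk}e^{-\mathrm i\sqrt p\,v_{tk}}\big)$$

has value and gradient bounded by $2c_0$ everywhere. Step 2 gives $\|\nabla\bar H-\nabla H\|\lesssim c_0$. Fix $c_0$ small enough that this is at most $1/32$. Then, on the event (24),

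$$\Gamma_T(v)=0\quad\Longrightarrow\quad\|\nabla\bar H(v)\|\ge\frac1{32}.\tag{25}$$

*Step 4: each stage takes $k_0$ queries.* Consider any randomized algorithm that queries values and gradients of the $H_j$. We show that, with probability tending to one as $p\to\infty$, its first $k_0T$ query points all satisfy $\Gamma_T=0$. The convergence is uniform over algorithms.

Call $v$ *$t$-blind* if $|x_l|<\nu$ and $\mu_l<\frac58$ for all $l\ge t$. On this open set, $H_j$ equals

$$H_j^{(t)}=\Gamma_{t-1}x_{tj}+\sum_{l<t}\Big[\Gamma_{l-1}a(x_l)+b(x_l)+\Gamma_{l-1}\Big(1-\sigma\Big(\sum_{l'=l}^{t-1}\Gamma_{l'}\Big)\Big)(x_{lj}-x_l)\Big].$$

This function involves only the angles of stages before $t$ and the single *row* $(\vartheta_{tkj})_{k\le p}$.

Split the queries into $T$ consecutive groups of size $k_0$. In a simulated run, answer the queries of group $t$ using $H_j^{(t)}$. If for every $t$ all simulated queries in group $t$ are $t$-blind, then the real and simulated runs coincide, by induction on the queries.

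For a point independent of $\theta_l=(\theta_{lk})_k$, Hoeffding's inequality gives

$$\Pr\big(|x_l|\ge\nu\ \text{ or }\ \mu_l\ge\tfrac58\big)\le2e^{-p\nu^2/2}+e^{-p/32}\le3e^{-p\nu^2/2}.\tag{26}$$

This applies to a simulated query in group $t$ for every $l>t$.

For $l=t$, condition on the earlier stages and on the algorithm's internal randomness. Given $\theta_t$, the rows of stage $t$ are independent and identically distributed. We may therefore generate them in the order in which new indices are queried. The query point is then a function of the first $k_0$ rows.

Compare the joint law of $\theta_t$ and these rows with the law under which all are independent and uniform. Under the latter law, (26) holds, and the likelihood ratio has second moment

$$(1+2/M^2)^{pk_0}\le e^{p\nu^2/4}.$$

By Cauchy–Schwarz, the event in (26) has true probability at most $\sqrt3\,e^{-p\nu^2/8}$. A union bound over at most $k_0T^2$ pairs of a query and a stage proves the assertion.

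*Step 5: the AP instance.* Suppose $N\le n-m$, and put $n'=N\lfloor(n-m)/N\rfloor$. Then $n'\ge n/4$, so $m/n'\le\min\{2,4/\kappa\}$. Let

$$u_j=\frac38+\frac{H_j}{8C_2T}\in\Big[\frac14,\frac12\Big],\qquad\bar u=\frac1N\sum_ju_j,\qquad\varrho=\frac1{1728\,C_2T\epsilon}.$$

Give every positive the constant score $s$. For each $j\le N$, give $n'/N$ negatives the score

$$w\mapsto s\Big(\frac m{n'}\,u_j(w/\varrho)\Big)^{\alpha}\in[0,1].$$

Give the remaining negatives the score $0$. A score query can be answered with one query to some $H_j$.

Every numerator in (1) equals $m\psi(0)$, and every denominator equals $m\psi(0)(1+\bar u(w/\varrho))$. Thus

$$\Phi(w)=-\frac1{1+\bar u(w/\varrho)} .$$

On the event (24), every $w$ with $\Gamma_T(w/\varrho)=0$ satisfies, by (25),

$$\|\nabla\Phi(w)\|\ge\frac49\cdot\frac1{32}\cdot\frac1{8C_2T\varrho}=3\epsilon .\tag{27}$$

By (23) and (14), $\|\nabla^2u_j\|+\|\nabla u_j\|^2\lesssim M/T$. Since $u_j\ge\frac14$, the Hessian of every score has norm $O(\kappa^{-\alpha}M/(T\varrho^2))$. This is at most $C_3\kappa^{-\alpha}MT\epsilon^2$ for a constant $C_3$. Choose

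$$N=\min\Big\{n-m,\ \Big\lfloor\frac{\kappa^\alpha}{2C_3\epsilon^2}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac{\kappa^\alpha}{C_3M\epsilon^2}\Big\rfloor .$$

For $n\ge n_0$ and $\epsilon\le\epsilon_0$, the number $N$ is as large as Step 1 requires, and $T\ge\lfloor2N/M\rfloor\ge M$. Assumption 1 holds for every realization.

Suppose an algorithm makes at most $k_0T/4$ expected queries on every instance. With probability at least $\frac34$, it makes fewer than $k_0T$ queries. Count its output as one more query. Choose $p$ so large that (24) and the event of Step 4 hold together with probability at least $\frac34$.

With probability at least $\frac12$, the output then satisfies (27). Hence $\mathbb E\|\nabla\Phi(\hat w)\|>\epsilon$ for some fixed realization of the angles. We conclude that

$$\mathcal Q(m,n,\epsilon)\ge\frac{k_0T}4=\Omega\Big(\frac{\sqrt N\,\kappa^\alpha}{\epsilon^2}\Big),$$

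and substituting $N$ gives (13). ∎
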